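# The Computational Price of Concealed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Concealed, complementary and partial labels keep a true label out of the record, and known risk bounds suggest that this costs only a constant factor in sample size. We determine what it costs a polynomial-time learner. Every annotation scheme has a combinatorial *depth* $t\in\{1,2,\dots,\infty\}$. When $t$ is finite, every class that is efficiently learnable from $O(m)$ ordinary labels is efficiently learnable from $\widetilde O(m^t)$ weak labels, even if the response probabilities are unknown and depend on the instance. For every scheme, no black-box method achieves a smaller exponent. We also determine the black-box trade-off between time and samples, up to logarithmic factors. Concealed labels have depth two. Under the LPN assumption over large fields, the exponent two is necessary for arbitrary efficient algorithms and for every scheme that conceals even one label, while complementary labels on $K+1$ classes have exponent at least $K$.

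## 1 Introduction

Weakly supervised learning replaces exact labels by annotations that are easier or safer to collect. When a label is sensitive, a respondent may name a class they do not belong to [2], give a set of candidates [3], or randomize the answer [4].

Li, Wei, Ying, Sun and Xu [1] observed that these schemes obscure every label, although often only one needs protection, and argued that this makes training unnecessarily hard. They proposed *concealed labels*. The respondent sees a random menu of $L$ of the $K$ insensitive labels, and either selects their own label or answers "none". The sensitive label $cl$ is never offered.

Statistical analysis captures little of this advantage. Concealed labels, complementary labels and randomized response all have unbiased risk estimators, so their error bounds differ only in constants. These bounds assume that the empirical risk can be minimized. An efficient learner for ordinary labels need not provide a way to do that.

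In this paper, we ask how many weak labels an efficient learner needs when $m$ ordinary labels suffice. The answer is a power of $m$, and its exponent can be read off from the scheme. Our contributions are the following.

1. We define the depth $t$ of a scheme and convert any efficient supervised learner into one that reaches error $\varepsilon$ from $\widetilde O(m^t/\varepsilon)$ weak labels. With time $(m^w/\varepsilon)^{O(1)}$, the sample size drops by a factor $w^{t-1}$.
2. We prove unconditional black-box lower bounds that match these at constant accuracy, up to logarithmic factors, for every scheme.
3. We prove lower bounds against all efficient algorithms under LPN. They show that concealed labels have the smallest exponent of any scheme that conceals a label. They also show that discarding the menus makes the cost superpolynomial.

Section 2 discusses earlier work. Section 3 gives the definitions, the algorithm and the lower bounds. Section 4 compares specific schemes, and Section 5 concludes. Deferred proofs are in the appendices.

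## 2 Related work

### 2.1 Privacy labels learning

Estimation error bounds are known for complementary labels [2], concealed labels [1] and general reconstructible label corruptions [5]. Partial labels are statistically learnable when no wrong label always accompanies the true one [3, 6]. These results concern empirical risk minimizers and do not bound running time.

### 2.2 Efficient learning from weak labels

The closest general result is due to Fotakis, Kalavasis, Kontonis and Tzamos [9]. Following work on classification noise [7] and on positive and unlabeled data [8], they simulate statistical queries from coarse labels. This covers classes that are learnable by statistical queries, with an instance-independent coarsening. Our conversion accepts every efficient PAC learner and allows instance-dependent responses.

Gaps between statistical and polynomial-time sample complexity were constructed by Decatur, Goldreich and Ron [10], including under noise, and later in [11, 12]. Yi et al. [13] study such gaps for a model with noisy labels. Those works analyze particular classes. Here we fix the annotation scheme and determine the worst case over classes.

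We use several earlier ideas. The algorithm is a form of boosting by decision trees and branching programs [14, 15, 16]. The oracle in Theorem 4 answers only those who already know enough labels, like the program of Ishai, Korb, Lou and Sahai for wiretap coding [17]. Theorem 6 uses the familiar facts that subspaces are easy to learn from clean examples [18] and appear hard to learn from contaminated ones [19].

## 3 Methodology

### 3.1 Problem setup

Let $\mathcal Y$ be a set of $k\ge2$ labels and $\mathcal Z$ a set of $r$ responses. A *scheme* assigns a nonempty candidate set $S_z\subseteq\mathcal Y$ to each response $z$. An *annotator* is a conditional distribution $T(z\mid x,y)$ such that, for a fixed $\tau\in(0,1]$,
$$
T(z\mid x,y)\ge\tau\ \text{ if } y\in S_z,\qquad T(z\mid x,y)=0\ \text{ otherwise}.
$$
It is *homogeneous* if it does not depend on $x$. For a distribution $D$ and a target $h$, a *weak example* is a pair $(x,z)$ with $x\sim D$ and $z\sim T(\cdot\mid x,h(x))$. We treat $k,r,\tau$ as constants, and $\widetilde O$ hides powers of $\log(m/\varepsilon)$.

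A *class* is a sequence $(\mathcal H_m)$ of sets of classifiers on strings of length $\mathrm{poly}(m)$. An algorithm *learns to accuracy $\varepsilon$* if, for every $D$ and $h\in\mathcal H_m$, it outputs a circuit of error at most $\varepsilon$ with probability at least $3/4$.

A *base learner* is a polynomial-time algorithm that, for each constant $\alpha>0$, learns to accuracy $\alpha$ from $O(m)$ correctly labeled examples. The hidden constant may depend on $\alpha$. By imposing a clock, we may assume that it returns some circuit on every input.

**Definition 1** (Depth). For $b\in\mathcal Y$, put $\Lambda^b_0=\mathcal Y$ and
$$
\Lambda^b_{j+1}=\Lambda^b_j\setminus\{y\ne b:\ S_z\cap\Lambda^b_j=\{y\}\text{ for some }z\}.
$$
Let $t_b$ be the least $j$ with $\Lambda_j^b=\{b\}$, or $\infty$ if there is none. The *depth* of the scheme is $t=\max_b t_b$.

Each round removes the labels that some response singles out among those remaining. The background label $b$ is never removed. A finite depth is at most $k-1$.

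### 3.2 Sample complexity upper bound

For a set $c$ of instances, called a *cell*, write $v_z(c)=\Pr[x\in c,\text{ response }z]$. Given $\theta>0$ and $0<\eta<1$, say that $z$ *exposes* $y$ in $c$ if
$$
v_z(c)\ge\theta\quad\text{and}\quad \Pr[h(x)\ne y\mid x\in c,\text{ response }z]\le\eta .
$$
Two exposed labels supply a nearly clean training set. The next lemma shows that a cell without two exposed labels is almost constant.

**Lemma 2.** Let $t<\infty$. If at most one label is exposed in $c$, then some label $b$ satisfies
$$
\Pr[x\in c,\ h(x)\neq b]\le(2k/\tau)^t\,\theta\,\eta^{1-t}.
$$

*Proof.* Choose $b$ so that no other label is exposed, and let $u_j=\Pr[x\in c,\ h(x)\notin\Lambda^b_j]$. Take $y\in\Lambda_j^b\setminus\Lambda^b_{j+1}$ and a response $z$ with $S_z\cap\Lambda^b_j=\{y\}$.

Examples in $c$ with response $z$ and a label other than $y$ have total probability at most $u_j$. Since $z$ does not expose $y$, either $v_z(c)<\theta$ or $\eta v_z(c)<u_j$. Hence
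$$
\tau\Pr[x\in c,\ h(x)=y]\le v_z(c)\le\max\{\theta,u_j/\eta\}.
$$
Summing over these $y$ and adding $u_j$ gives $u_{j+1}\le(2k/\tau)\max\{\theta,u_j/\eta\}$. Since $u_0=0$, induction gives $u_j\le(2k/\tau)^j\theta\eta^{1-j}$ for $j\ge1$. Take $j=t$. $\square$

**Theorem 3.** Suppose that the scheme has depth $t<\infty$ and the class has a base learner. For every integer $1\le w\le m$ and every $\varepsilon\in(0,1)$, the class can be learned to accuracy $\varepsilon$ in time $(m^w/\varepsilon)^{O(1)}$ from
$$
\widetilde O\!\left(\frac m\varepsilon\Big(\frac mw\Big)^{t-1}\right)
$$
weak examples. The algorithm uses the base learner as a black box and works for every annotator without knowing it. For $w=1$, it runs in polynomial time, uses $\widetilde O(m^t/\varepsilon)$ examples, and calls the base learner polylogarithmically many times.

**Proof Sketch.** We maintain a partition into cells. When two labels are exposed in a cell, the base learner separates the corresponding responses. This lowers a potential that can be estimated from responses alone. When no split lowers the potential, Lemma 2 applies with $\eta$ of order $w/m$, and one label fits almost the whole cell. Merging similar cells keeps their number polylogarithmic. Appendix A gives the proof. $\square$

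### 3.3 Black-box lower bound

A conversion that accesses the base learner and its classifiers only as black boxes remains valid when they use an oracle. The next theorem therefore applies to all such conversions. Its query count includes the queries made by the output classifier on one test instance.

**Theorem 4.** Fix any scheme, any homogeneous annotator, and an integer $1\le s\le t$. There is a family of oracles, each defining a class, with a common base learner that runs in polynomial time given the oracle, such that the following holds for all large $m$ and $2\le Q\le2^{\tau m/10}$.

Any algorithm that makes at most $Q$ queries and learns to accuracy $1/4$ for every oracle in the family needs
$$
\Omega\!\left(m\Big(\frac m{\log Q}\Big)^{s-1}\right)
$$
weak examples.

The proof is in Appendix B. For finite depth, taking $s=t$ and $Q=m^{O(w)}$ matches Theorem 3 up to logarithmic factors throughout this range of $Q$. For infinite depth, every $s$ is allowed, so no polynomial-time conversion exists. Thus **the depth is exactly the exponent of efficient black-box learning**. It depends only on the candidate sets.

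Choosing questions adaptively does not improve the exponent. Suppose the collector selects one of finitely many homogeneous questions after seeing $x$ and the earlier answers. We can simulate this by recording a uniformly random question and keeping the example only if it is the desired one. This costs a constant factor and does not bias the examples.

### 3.4 Lower bound under LPN

We now remove the oracle, using the following assumption [20, Definition 2.3].

**Assumption $\mathrm{LPN}_\gamma$.** There are efficiently computable primes $q=m^{\omega(1)}$ with $\log q\le\mathrm{poly}(m)$ for which the following holds. Let $u\in\mathbb F_q^m$ be uniform. Draw polynomially many independent samples $(a,\langle a,u\rangle+e)$, where $a$ is uniform, and $e$ is uniform with probability $m^{-\gamma}$ and zero otherwise. Polynomial-size circuits distinguish these from uniform samples with only negligible advantage.

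This is conjectured for every constant $\gamma\in(0,1)$.

**Definition 5** (Ladder). A *ladder of height $s$* consists of a label $b$ and disjoint sets $R_1,\dots,R_s\subseteq\mathcal Y\setminus\{b\}$ with $R_s\neq\emptyset$. For each $j\geq2$, every candidate set that meets $R_j$ must also meet $R_{j-1}\cup\{b\}$. The sets $R_1,\dots,R_{s-1}$ may be empty.

**Theorem 6.** Assume $\mathrm{LPN}_\gamma$, and fix a homogeneous annotator for a scheme with a ladder of height $s$. There is an explicit class with a base learner that no polynomial-time algorithm learns to accuracy $1/4$ from $o(m^{1+\gamma(s-1)})$ weak examples.

**Proof Sketch.** Each label on the ladder is defined by a hidden hyperplane, and each rung is rarer than the next by a factor of order $m^{\gamma}$. The first rung appears too seldom to reveal its hyperplanes. Its examples then act as LPN noise for the second rung, and the argument continues upward. Appendix C gives the proof. $\square$

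### 3.5 Implementation for concealed labels

The constants in Theorem 3 are large. For concealed labels there is a simpler method with explicit dependence on $K$ and $L$. Here $\mathcal Y=\{1,\dots,K,cl\}$, and the menu $Y$ is a uniformly random $L$-subset of $\{1,\dots,K\}$, recorded with the answer.

**Theorem 7.** Suppose an algorithm $A$ has expected error at most $m/(N+1)$ from $N$ correctly labeled examples, for all $N\ge0$. Then two calls to $A$ learn to accuracy $\varepsilon$ from $O(Km^2/(L\varepsilon))$ concealed labels.

*Proof.* Put $p=L/K$, $n_2=\lceil8m/(p\varepsilon)\rceil$ and $n_1=8mn_2$. We use the inequality $\mathbb E[1/(N+1)]\le1/(n\rho)$ for $N\sim\mathrm{Bin}(n,\rho)$.

First draw $n_1$ examples and run $A$ on those whose label was revealed. These are distributed as $D$ conditioned on $h\ne cl$, and their number is $\mathrm{Bin}(n_1,p\Pr[h\ne cl])$. Let $g$ be the output, with any prediction $cl$ changed to $1$. Then $\beta=\Pr[h(x)\notin\{cl,g(x)\}]$ satisfies $\mathbb E\beta\le m/(pn_1)$.

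Next draw $n_2$ examples and keep those with $g(x)\in Y$. This event has probability $p$ for every $x$. Read "none" as $cl$ and run $A$ again.

A kept example is mislabeled only if $h(x)\notin\{cl,g(x)\}$. So some label is wrong with probability at most $pn_2\mathbb E\beta\le1/8$. With correct labels, the second call has expected error at most $m/(pn_2)\le\varepsilon/8$. Markov's inequality finishes the proof. $\square$

The second step also has a privacy consequence. A classifier trained only on insensitive labels identifies about an $L/K$ fraction of the sensitive respondents, with few false positives.

## 4 Comparison of annotation schemes

We compare schemes on $K+1$ labels, with $K\ge2$ and $1\le L<K$. The last column gives the height of a ladder. By Theorem 6, it is a lower bound on the exponent of all efficient algorithms if $\mathrm{LPN}_\gamma$ holds for every $\gamma<1$.

| Scheme | Candidate sets | Depth | Ladder height |
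|---|---|---|---|
| Ordinary labels | singletons | $1$ | $1$ |
| Concealed labels, menu recorded | $\{i\}$ for $i\le K$, and $\mathcal Y\setminus Y$ | $2$ | $2$ |
| One random threshold question | proper prefixes and suffixes | $K$ | $K$ |
| Complementary labels | $\mathcal Y\setminus\{y\}$ | $\infty$ | $K$ |
| Concealed labels, menu discarded | $\{i\}$ for $i\le K$, and $\mathcal Y$ | $\infty$ | any |
| Randomized response | $\mathcal Y$ | $\infty$ | any |

**Concealed labels.** The first round removes every insensitive label other than $b$, and does not remove $cl$. If $b\neq cl$, the answer "none" to a menu containing $b$ removes $cl$ in the second round. Hence $t=2$.

Say that a scheme *conceals* $y$ if no candidate set equals $\{y\}$. Such a scheme has a ladder of height two: take $R_2=\{y\}$, any $b\ne y$, and the remaining labels as $R_1$. Theorems 3 and 6 give the following.

**Corollary 8.** Concealed labels with recorded menus permit efficient learning to constant accuracy from $\widetilde O(m^2)$ examples, for every class with a base learner. If $\mathrm{LPN}_\gamma$ holds for every $\gamma<1$, no scheme that conceals a label gives this guarantee, under a homogeneous annotator, with an exponent below two.

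**Threshold questions.** The labels are $0,\dots,K$, and the respondent says whether $y\le j$ for a random recorded $j<K$. Labels are removed from both ends, so $t_b=\max\{b,K-b\}$ and $t=K$. The choice $b=K$, $R_j=\{j-1\}$ is a ladder of height $K$. Every positive integer therefore occurs as an exact exponent under LPN.

**Complementary labels.** No candidate set is a singleton, so nothing is removed and $t=\infty$. The same holds for every scheme that conceals all labels. For a ladder, choose any $b$ and put one other label on each rung. Every candidate set contains either $b$ or all the rungs. For $K\ge3$, this confirms under LPN the contention of [1] that concealed labels are easier to learn from.

**Discarded menus and randomized response.** Here there are labels $y\neq b$ such that every candidate set containing $y$ contains $b$. Then $y$ is never removed, and $R_s=\{y\}$ with empty lower rungs is a ladder of any height. This is the usual obstruction from noisy linear equations.

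The risk estimator of [1] uses the answers but not the menus. The menus are unnecessary for statistical consistency, yet they separate a quadratic cost from a superpolynomial one.

## 5 Conclusion

We showed that the depth of an annotation scheme determines how many weak labels are needed to preserve efficient learnability by a black-box method. Under LPN, concealing any label has at least quadratic cost in the exponent sense, and concealed labels attain this minimum.

The results concern realizable learning with a fixed scheme, and the lower bounds are for worst-case classes. The LPN bound is tight whenever a ladder is as high as the depth. Whether a standard assumption gives the full depth for every scheme remains open.

## A Proof of Theorem 3

**Parameters.** Let $\alpha=2^{-9r}/5$. Let $A$ be the base learner for accuracy $\alpha$, with sample size $M=O(m)$, where we may take $M\ge m$. For $\sigma\in(0,1)$ to be chosen below, put
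$$
\eta=\frac{\alpha w}M,\qquad\theta=\frac\sigma\alpha,\qquad\ell=\lceil\log_2(1/\sigma)\rceil+3,\qquad W=\ell^{r+1}.
$$
The potential of a cell is
$$
\Phi(c)=\prod_{z\in\mathcal Z}\big(v_z(c)+\sigma\big)^{1/r}.
$$
We write $\hat v_z$ for empirical frequencies and $\hat\Phi$ for the potential computed from them.

**Algorithm.** Start with the whole instance space as the only active cell, and perform $\ell$ rounds of the following steps.

1. *Propose.* For each active $c$ and each tuple $(z,y,z',y')$ with $y\ne y'$, run $\lceil\log_2 8W\rceil$ independent trials.
   - A trial builds $M+w-1$ examples. For each one, a fair coin chooses between a fresh instance in $c$ with response $z$, labeled $y$, and a fresh instance in $c$ with response $z'$, labeled $y'$.
   - Instances are obtained by rejection sampling. Abandon the trial if it needs more than $32M/\theta$ weak examples.
   - Run $A$ on every subsequence of length $M$. Each output $g$ proposes the split of $c$ into $c\cap\{g=y\}$ and $c\cap\{g\ne y\}$.
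2. *Split or finish.* On a fresh batch, estimate all $v_z$ for all active cells and proposed parts. If a proposal for $c$ has $\hat\Phi(c')\le2^{-7}\hat\Phi(c)$ for both parts $c'$, perform one such split. Otherwise finish $c$, giving it a label $\hat y$ that minimizes $\sum_{z:\,y\notin S_z}\hat v_z(c)$ over $y$.
3. *Merge.* Unite the new parts that have the same vector $(\lfloor\log_2(\hat v_z+\sigma)\rfloor)_z$. These unions are the next active cells.

Label any cells still active at the end arbitrarily. Each round has at most $\ell^r$ active cells, so at most $W$ are processed in total. The output is a branching program whose nodes evaluate circuits returned by $A$.

**Estimates.** For a batch of size $N$, Bernstein's inequality gives
$$
\Pr\big[|\hat v-v|>(v+\sigma)/2\big]\le2e^{-N\sigma/10}.
$$
There are at most $(2M)^{w-1}\mathrm{poly}(\ell)$ estimates. Batches of size $O(w\log(M\ell)/\sigma)$ therefore ensure, with probability at least $7/8$, that all of them satisfy
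$$
\tfrac12(v+\sigma)\le\hat v+\sigma\le2(v+\sigma).\tag{1}
$$

**All cells are finished.** Assume (1). Each part $c'$ of a performed split has $\Phi(c')\le2^{-5}\Phi(c)$.

If parts $c_1,\dots,c_p$ are merged, then $v_z(c_i)+\sigma\le8(v_z(c_j)+\sigma)$ for all $i,j,z$. Hence
$$
\Phi\Big(\bigcup_i c_i\Big)\le8p\min_j\Phi(c_j)\le8\sum_j\Phi(c_j).
$$
Each round thus multiplies the total potential of the active cells by at most $8\cdot2\cdot2^{-5}=1/2$. The total starts at most $2$, so it is below $\sigma$ after $\ell$ rounds. Every cell has potential at least $\sigma$, so no active cell remains.

**Cells with two exposed labels are split.** Suppose $z$ exposes $y$ and $z'$ exposes $y'\neq y$ in $c$, and consider a trial for this tuple. Regard its examples as the start of an infinite i.i.d. sequence with law $P$. Let $P^*$ be $P$ conditioned on the assigned label being correct. The first $M$ correct examples in the sequence are i.i.d. from $P^*$. There are three ways to fail.

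- The trial is abandoned. Its expected cost is at most $2M/\theta$, so this has probability at most $1/16$.
- At least $w$ of its examples are wrong. This has probability at most $2M\eta/w=2\alpha$.
- On the first $M$ correct examples, $A$ returns a classifier with $P^*$-error above $\alpha$. This has probability at most $1/4$.

With probability at least $1/2$, none of these occurs. Then some proposed $g$ disagrees with the assigned label with $P$-probability at most $\alpha+\eta\le2\alpha$. Consequently,
$$
v_z(c\cap\{g\ne y\})\le4\alpha v_z(c),\qquad v_{z'}(c\cap\{g=y\})\le4\alpha v_{z'}(c).
$$
We also have $\sigma=\alpha\theta\le\alpha\min\{v_z(c),v_{z'}(c)\}$. So in each part, one of the quantities $v+\sigma$ is multiplied by at most $5\alpha$, and none increases. Both parts therefore have potential at most $(5\alpha)^{1/r}\Phi(c)=2^{-9}\Phi(c)$, and they pass the test under (1).

By repetition and a union bound, with probability at least $7/8$ every processed cell with two exposed labels receives such a proposal. Thus, with probability at least $3/4$, (1) holds and every finished cell has at most one exposed label. Assume this event from now on.

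**Error of a finished cell.** By Lemma 2, a finished cell $c$ has a label $b$ with
$$
u:=\Pr[x\in c,\ h(x)\ne b]=O\big(\sigma(M/w)^{t-1}\big).
$$
Put $e(y)=\sum_{z:\,y\notin S_z}v_z(c)$. Then $e(b)\le u$. By (1) and the choice of $\hat y$,
$$
e(\hat y)\le4e(b)+3r\sigma\le4u+3r\sigma.
$$

If $\hat y=b$, the cell contributes error $u$. Otherwise, since $t_{\hat y}<\infty$, the label $b$ is eventually removed when the background label is $\hat y$. So some $z$ has $b\in S_z$ and $\hat y\notin S_z$, which gives $e(\hat y)\ge\tau\Pr[x\in c,\ h(x)=b]$. The whole cell then has probability at most $u+(4u+3r\sigma)/\tau$.

In both cases the contribution is $O(\sigma(M/w)^{t-1})$.

**Totals.** The total error is $O(W\sigma(M/w)^{t-1})$. It is at most $\varepsilon$ for
$$
\sigma=\frac{\varepsilon\,(w/M)^{t-1}}{C\log^{r+1}(2M/\varepsilon)}
$$
with a sufficiently large constant $C$. The trials and estimates use $\widetilde O(M/\sigma)$ examples, which is the stated bound. There are at most $(2M)^{w-1}\mathrm{poly}(\ell)$ calls to $A$, and the running time is $(m^w/\varepsilon)^{O(1)}$. $\square$

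## B Proof of Theorem 4

Here and in Appendix C, we use the standard Occam and compression bounds [21, 22] in the following form. Suppose an algorithm always returns a classifier consistent with its $M$ examples. Suppose also that this classifier either lies in a fixed set of size $2^m$ or is determined by at most $km$ of the examples through a fixed rule. Then its error exceeds $\alpha$ with probability at most
$$
\Big(2^m+\sum_{i\le km}\binom Mi\Big)(1-\alpha)^{M-km}.\tag{2}
$$
For constant $\alpha$, this is at most $1/4$ for a suitable $M=O(m)$.

**The oracles.** Choose $b$ with $t_b\ge s$. An oracle is specified by a table of functions $h_u:\{0,1\}^m\to\mathcal Y$, indexed by $u\in\{0,1\}^m$. These functions form the class.

Call a labeled sample *admissible* if it contains $m$ distinct instances with a common label other than $b$. There are two kinds of query.

- $\mathrm{Eval}(u,x)$ returns $h_u(x)$.
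- $\mathrm{Fit}(E)$ returns the first $u$ consistent with the sample $E$, provided $E$ is admissible and such a $u$ exists. Otherwise it returns $\bot$.

On an admissible sample, the base learner calls $\mathrm{Fit}$. On any other sample, it memorizes the fewer than $km$ distinct instances not labeled $b$, and predicts $b$ elsewhere. By (2), this is a base learner for every table.

**The hard distribution.** Put $\delta=2\ln(100Q)/(\tau m)$, which is at most $1$ for large $m$. Define levels and a label distribution by
$$
\lambda(y)=\max\{j\le s-1:y\in\Lambda^b_j\},\qquad\pi_y\propto\delta^{\,s-1-\lambda(y)}.
$$
At least two labels have level $s-1$. Hence $\pi_y\le1/2$ for all $y$, and $\pi_y\le\delta^{s-1}$ for labels of level zero.

Draw all table entries independently from $\pi$. Choose a uniform index $u^*$, and let the target be $h^*=h_{u^*}$. Let $D$ be uniform. Suppose the algorithm receives
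$$
n\le\frac{m\,\delta^{1-s}}{400k}
$$
weak examples $(x_i,z_i)$ and is tested on an independent instance $x^*$.

Let $\rho_z(y)\propto\pi_yT(z\mid y)$ be the posterior of a label given its response. Suppose $y\ne b$ has level $j\ge1$. It was not removed from $\Lambda^b_{j-1}$, so every candidate set containing $y$ contains another label $y'\in\Lambda^b_{j-1}$. Since $\pi_{y'}\ge\delta\pi_y$,
$$
\rho_z(y)\le\frac1{1+\tau\delta}\le1-\frac{\tau\delta}2\qquad\text{for all }z.\tag{3}
$$

Let $G$ be the event that $x_1,\dots,x_n,x^*$ are distinct and
$$
\sum_{i\le n}\ \sum_{y:\,\lambda(y)=0}\rho_{z_i}(y)\le m/4.
$$
The double sum has expectation at most $nk\delta^{s-1}\le m/400$, and $n$ is polynomial in $m$. So $G$ fails with probability at most $0.01+o(1)$.

**A reference run.** Run the algorithm with the same examples, test instance and coins, but replace row $u^*$ of the table by an independent copy. This run is independent of $u^*$, and it depends on $h^*$ only through the responses. The real and reference runs agree unless the reference run does one of the following:

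1. It names $u^*$ in an $\mathrm{Eval}$ query, or receives $u^*$ from $\mathrm{Fit}$.
2. It submits an admissible sample that is consistent with $h^*$.

The first event has probability at most $Q2^{-m}=o(1)$.

For the second, condition on the examples, $x^*$, the reference table and the coins, with $G$ holding. All reference queries are now fixed. The values $h^*(x)$ are independent, with law $\rho_{z_i}$ at $x_i$ and law $\pi$ elsewhere. An admissible query claims a common label $y\ne b$ for $m$ distinct instances.

- If $\lambda(y)\ge1$, then (3) and $\pi_y\le1/2$ show that all claims are correct with probability at most $(1-\tau\delta/2)^m\le1/(100Q)$.
- If $\lambda(y)=0$, the $m$ probabilities sum to at most $m/4+m/2$. By the inequality of arithmetic and geometric means, their product is at most $(3/4)^m\le1/(100Q)$.

The second event therefore has conditional probability at most $0.01$. Under the same conditioning, the reference prediction equals $h^*(x^*)$ with probability at most $1/2$.

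The real prediction is thus correct with probability at most $0.52+o(1)$. Learning to accuracy $1/4$ would make it correct with probability at least $9/16$. So a successful algorithm needs $n>m\delta^{1-s}/(400k)$, which is the stated bound. $\square$

## C Proof of Theorem 6

**The class.** Order the set $R=R_1\cup\dots\cup R_s$. An instance is a tuple $x=(x_y)_{y\in R}$ of blocks in $\mathbb F_q^{m+1}$. Secrets $u_y\in\mathbb F_q^m$ define hyperplanes
$$
V_y=\{(a,\langle a,u_y\rangle):a\in\mathbb F_q^m\}.
$$
The classifier returns the first $y$ with $x_y\in V_y$, and returns $b$ if there is none.

The base learner uses the same rule, with $V_y$ replaced by the span of the blocks $x_y$ of the examples labeled $y$. Each span lies in $V_y$, so the output is consistent with the sample. It is determined by at most $km$ examples, so (2) applies.

**The experiments.** Put $\nu=m^{-\gamma}$ and $\delta=2\nu/\tau$, and take $m$ large enough that $\delta\le1$. Let $\pi$ be proportional to $1$ on $b$, to $\delta^{s-j}$ on each label in $R_j$, and to $0$ elsewhere. Since $R_s\ne\emptyset$, every $\pi_y$ is at most $1/2$.

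Suppose a polynomial-time algorithm learns to accuracy $1/4$ from $n=o(m\delta^{1-s})$ examples. For $F\subseteq R$, define an experiment $E(F)$. Choose all secrets uniformly, and generate $n+1$ independent examples as follows.

1. Draw a nominal label $y\sim\pi$ and a response $z\sim T(\cdot\mid y)$.
2. If $y\in R\setminus F$, draw the block $x_y$ uniformly from $V_y$.
3. Draw all remaining blocks uniformly from $\mathbb F_q^{m+1}$.

Give the first $n$ pairs $(x,z)$ to the algorithm. Let $p(F)$ be the probability that its output predicts the nominal label of the last instance.

In $E(\emptyset)$, the nominal labels all equal the true labels, except with probability $(n+1)k/q=o(1)$. Hence $p(\emptyset)\ge9/16-o(1)$. In $E(R)$, the last nominal label is independent of the training data and the last instance. Hence $p(R)\le1/2$.

Add labels to $F$ one at a time, taking $R_1,\dots,R_s$ in order. There are at most $k$ steps, so it suffices for a contradiction to show that each changes $p(F)$ by $o(1)$.

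**Adding $y\in R_1$.** The expected number of examples with nominal label $y$ is at most $(n+1)\delta^{s-1}=o(m)$. With probability $1-o(1)$, there are at most $m$ of them and the vectors $a$ in their $y$-blocks are linearly independent. In that case the values $\langle a,u_y\rangle$ are independent and uniform. Since $u_y$ is used nowhere else, $E(F)$ and $E(F\cup\{y\})$ have statistical distance $o(1)$.

**Adding $y\in R_j$ with $j\ge2$.** For every $z$ with $y\in S_z$, choose a label $y(z)\in S_z\cap(R_{j-1}\cup\{b\})$. At this stage, instances with nominal label $y(z)$ are completely uniform. Since $\pi_{y(z)}\ge\delta\pi_y$,
$$
\kappa_z:=\frac\nu{1-\nu}\cdot\frac{\pi_yT(z\mid y)}{\pi_{y(z)}T(z\mid y(z))}\le\frac{2\nu}{\delta\tau}=1 .
$$

Mark every training example with nominal label $y$. For each such response $z$, also mark each training example with response $z$ and nominal label $y(z)$, independently with probability $\kappa_z$.

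Given its response and the fact that it is marked, an example has nominal label $y$ with probability exactly $1-\nu$. Condition on all marks and responses. In $E(F)$, the $y$-blocks of the marked examples are then LPN samples with secret $u_y$ and noise rate $\nu$. In $E(F\cup\{y\})$, they are uniform. Their other blocks are uniform in both experiments, and unmarked training examples do not involve $u_y$.

This gives an LPN distinguisher.

1. It draws the other secrets and all nominal labels, responses and marks.
2. It fills the $y$-block of each marked example with a challenge sample. It does the same for the test instance if that instance has nominal label $y$.
3. It generates all other blocks itself, runs the learner, and accepts if the prediction equals the nominal test label.

The required coin probabilities can be built into a polynomial-size circuit with exponentially small error, which we neglect.

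On uniform challenges, the distinguisher accepts with probability $p(F\cup\{y\})$. On LPN challenges, its acceptance probability is within $\nu$ of $p(F)$, because the only discrepancy is possible noise in the test block. By $\mathrm{LPN}_\gamma$,
$$
|p(F)-p(F\cup\{y\})|\le\nu+o(1)=o(1).
$$
This completes the contradiction. Since $m\delta^{1-s}=\Theta(m^{1+\gamma(s-1)})$, the theorem follows. $\square$
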